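\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cm}{c_{\max}}

\title{Tight Variance Bounds for Pathwise Policy Gradients\\ in Active Feature Acquisition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In active feature acquisition (AFA), a policy pays to observe features one at a time and then predicts. Non-myopic pathwise policy gradients (NM-PPG) train this policy by straight-through differentiation of the whole trajectory. For horizon $k$, relaxation temperature $\tau$, and policy sensitivity $\lambda$, the existing variance bound for NM-PPG scales as $k^4\tau^{-1}\exp(O(k\lambda+k\lambda^2/\tau))$. In this paper, we determine the worst-case variance of the same estimator. Under a hard budget, it is
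\[
\Bigl(k+\frac{\log(1+k)}{\tau}\Bigr)\Bigl(1+\lambda^2+\frac{\lambda^2}{\tau}e^{-\tau/\lambda^2}\Bigr)^{k-1},
\]
up to an absolute constant factor and an absolute constant rescaling of $\lambda$, for all $k$, all $\lambda$, and all $\tau\le1$. Learned stopping adds one term, which is also tight. The improvement comes from the fact that a feature is acquired at most once, so it can rarely remain a serious candidate for long. As a consequence, the threshold for policy feedback to amplify the variance is $\lambda^2\asymp\min\{1/k,\tau/\log k\}$.
\end{abstract}

\section{Introduction}
A diagnostic system can seldom afford to run every test on every patient. It must choose each test in light of earlier results and decide when it knows enough. \emph{Active feature acquisition} (AFA) is the problem of learning such a policy. Because the choices are discrete, gradient-based training needs a gradient estimator, and the variance of that estimator limits the horizons over which training is practical.

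One family of AFA methods differentiates through a Gumbel--Softmax relaxation of the choices \citep{jang,maddison}. \citet{covert} and \citet{ghosh} do so for one acquisition at a time. \citet{aronsson} introduced \emph{non-myopic pathwise policy gradients} (NM-PPG), which apply straight-through (ST) differentiation \citep{bengio} to the entire trajectory. A perturbation of an early choice then passes through all later policy evaluations, each of which may amplify it.

Three lines of work bear on the resulting variance. \emph{(i) Single decisions.} \citet{shekhovtsov21} shows that the variance for one binary decision grows as $1/\tau$ at temperature $\tau$, and observes that such factors are chained in deep networks. Rao--Blackwellization reduces the variance by changing the estimator \citep{paulus,shekhovtsov23,wang}. \emph{(ii) General differentiable dynamics.} \citet{zhang} bound the variance of pathwise policy gradients by Lipschitz constants raised to a power proportional to the horizon. \emph{(iii) AFA trajectories.} The closest result, and to our knowledge the best for NM-PPG, is Theorem~3 of \citet{aronsson}. For $k$ ambiguous decisions whose logits have sensitivity $\lambda$ to the acquisition mask, it has a prefactor of order $k^4/\tau$ and a per-step exponent of order $\lambda+\lambda^2/\tau$. It comes with no lower bound. The question that remains is \emph{how the variance actually depends on the horizon, the temperature, and the sensitivity of the policy}.

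We answer this question for the unmodified estimator, with no additional assumptions. We make four contributions. \emph{(i)} We bound the variance along realized trajectories by the \emph{exposure} of individual features. This bound implies a strengthened form of the earlier theorem (Section~\ref{sec:exposure}). \emph{(ii)} We reduce the hard-budget prefactor from $k^4/\tau$ to $k+\log(1+k)/\tau$, and the per-step growth from $\lambda+\lambda^2/\tau$ to $\lambda^2+(\lambda^2/\tau)e^{-\Omega(\tau/\lambda^2)}$ (Section~\ref{sec:upper}). \emph{(iii)} We prove a matching lower bound for both hard and soft budgets (Section~\ref{sec:lower}). \emph{(iv)} We locate the threshold at which feedback starts to amplify the variance (Section~\ref{sec:threshold}).

\section{Problem Formulation}\label{sec:setup}
We use the setting of \citet{aronsson}. The policy parameter $\theta$ and the predictor are fixed, and an instance $(x,y)$ is drawn from the data distribution. Feature $b\in[d]$ has cost $0<c(b)\le\cm$. We write $\|\cdot\|$ for the Euclidean or operator norm, $e_b$ for a standard basis vector, and $\Var(g)=\E\|g-\E g\|^2$.

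\textbf{Acquisition Process.}
The mask $m_t\in\{0,1\}^d$ marks the features acquired before step $t$, with $m_0=0$. Let $\mathcal F_t$ be the set of unacquired features that fit in the remaining budget. The rollout ends at the first step $T$ for which $T=k$ or $\mathcal F_T=\varnothing$. Acquisition costs are weighted by $\alpha\ge0$. If $\alpha=0$ (hard budget), the action set is $\mathcal A_t=\mathcal F_t$. If $\alpha>0$ (soft budget, possibly with a hard limit as well), $\mathcal A_t$ also contains the stopping action $d+1$.

Let $z_t$ be the policy logits at the input $(m_t\odot x,m_t)$. We absorb the fixed policy temperature $\tau_{\rm hard}$ into $z_t$ and write $\tau$ for the relaxation temperature $\tau_{\rm soft}$. Let $\pi_t\in\mathbb R^d$ be the softmax of $z_t$ over $\mathcal F_t$, extended by zero. Let $p_t$ be the stopping probability under the softmax over $\mathcal A_t$.

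\textbf{Straight-Through Estimator.}
Given vectors $\varepsilon_t$ of independent standard Gumbel variables, set
\[
\tilde r_t=\operatorname{softmax}_{\mathcal F_t}\Bigl(\frac{z_t+\varepsilon_t}{\tau}\Bigr),\qquad
q_t=\operatorname{softmax}_{\mathcal A_t}\Bigl(\frac{z_t+\varepsilon_t}{\tau}\Bigr)_{d+1},\qquad
a_t=\arg\max_b\tilde r_{t,b},
\]
with $p_t=q_t=0$ if $\alpha=0$. Starting from $\tilde m_0=0$ and $\tilde s_0=1$, the hard mask, relaxed mask, and survival mass follow
\[
m_{t+1}=m_t+e_{a_t},\qquad \tilde m_{t+1}=\tilde m_t+(1-\tilde m_t)\odot\tilde r_t,\qquad \tilde s_{t+1}=\tilde s_t(1-q_t).
\]
The stopping weights $w_t=\tilde s_tq_t$ for $t<T$ and $w_T=\tilde s_T$ sum to one. If $\ell_t$ is the prediction loss at $m_t$, the return is
\[
\bar G=\sum_{t\le T}w_t\ell_t+\alpha\sum_{t<T}\tilde s_{t+1}\,c^\top e_{a_t}.
\]
Its ST gradient $g$ evaluates the policy and predictor at the hard masks, but assigns to $m_t$ and $e_{a_t}$ the derivatives of $\tilde m_t$ and $\tilde r_t$. Equations~\eqref{eq:U}--\eqref{eq:g} write it out. The NM-PPG estimator $\widehat g$ is the average of $N$ independent copies of $g$.

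\textbf{Assumptions.}
As in the earlier theorem, we assume only that losses and first derivatives are bounded at the hard masks of feasible rollouts. For all $b,b'\in\mathcal A_t$,
\begin{equation}\label{eq:ass}
\|\partial_\theta(z_{t,b}-z_{t,b'})\|\le L,\qquad
\|\partial_m(z_{t,b}-z_{t,b'})\|\le\lambda,\qquad
\|\partial_m\ell_t\|\le K,\qquad 0\le\ell_t\le M.
\end{equation}
Nonnegativity is no restriction, since shifting the loss by a constant leaves $g$ unchanged. If $\alpha>0$, put $D_t=M+\alpha\cm(T-t)$ and $D=M+\alpha\cm k$. These bound the effect of a stopping decision on the return. If $\alpha=0$, put $D_t=D=0$.

\textbf{The Earlier Bound.}
Define the ambiguities $\eta_t^F=1-\pi_{t,a_t}$ and $\eta_t=\eta_t^F+p_t(1-p_t)$. Let $\Lambda_t$ be the operator norm of $\partial_mz_t$ after centering over $\mathcal A_t$, so that $\|\partial_m(z_{t,b}-z_{t,b'})\|\le\sqrt2\Lambda_t$. For $\tau\le\bar\tau<1$ and $\beta=1/(1-\bar\tau)$, \citet[Theorem~3]{aronsson} prove
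\begin{equation}\label{eq:old}
\Var(\widehat g)\le\frac{C_0k}{N\tau}\,\E\Bigl[\sum_{t<T}\tilde s_t^2\eta_t(T-t)^2\exp\Bigl(\sum_{t<j<T}\rho_j\Bigr)\Bigr],
\qquad
\rho_j=4(1+\sqrt2)\beta\eta_j\Lambda_j+\frac{2\beta\eta_j\Lambda_j^2}{\tau},
\end{equation}
where $C_0$ does not depend on $N$, $k$, or $\tau$.

\section{Tight Variance Bounds for NM-PPG}
This section states and interprets the results. Appendix~\ref{app:proofs} contains the proofs.

\subsection{Feature Exposure}\label{sec:exposure}
The proof of \eqref{eq:old} multiplies the norms of one-step Jacobians. This allows every step to enlarge a perturbation in the same direction. However, step $t$ substantially perturbs only the mask coordinates of the features that compete at that step. We therefore keep a separate account for each feature.

\begin{definition}[Exposure]
The exposure of feature $b$ at step $t<T$ is $h_{t,b}=|\mathbf 1\{a_t=b\}-\pi_{t,b}|$. For $t\ge T$, set $h_t=\pi_t=0$.
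\end{definition}

The vector $h_t$ refines the ambiguity, since $\|h_t\|_\infty=\eta_t^F$, $\|h_t\|\le\sqrt2\eta_t^F$, and $\|h_t\|_1=2\eta_t^F$. Let $\cP=(x,y,a_0,\dots,a_{T-1})$ denote the instance together with its hard path.

\begin{theorem}[Trajectory-level bound]\label{thm:path}
Let $0<\tau<1$ and $\beta\ge1/(1-\tau)$. Let $L_t,\lambda_t$ be functions of $\cP$ that can replace $L,\lambda$ in \eqref{eq:ass} at step $t$. Define $S_0=0$ and, recursively,
\begin{equation}\label{eq:S}
u_t=L_t+\lambda_tS_t,\qquad
S_n^2=\frac\beta\tau\Bigl\|\sum_{t<n}u_t^2h_t\Bigr\|_\infty+2\beta\Bigl\|\sum_{t<n}S_tu_th_t\Bigr\|,\qquad S_n\ge0.
\end{equation}
Then
\begin{equation}\label{eq:path}
N\Var(\widehat g)\le\E\|g\|^2\le3\,\E\Bigl[K^2\sum_{t\le T}w_tS_t^2+\sum_{t<T}\tilde s_tu_t^2\Bigl(\frac{\beta\alpha^2\cm^2T\eta_t^F}{\tau}+\frac{D_t^2q_t(1-q_t)}{\tau^2}\Bigr)\Bigr].
\end{equation}
\end{theorem}

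In \eqref{eq:S}, the factor $1/\tau$ multiplies the largest accumulated exposure of a \emph{single} feature. Moving the two norms inside the sums discards this gain, and still gives more than \eqref{eq:old}.

\begin{corollary}[Comparison with the earlier bound]\label{cor:old}
With the notation of \eqref{eq:old},
\[
\Var(\widehat g)\le\frac{9\beta L^2k}{N\tau}\,\E\Bigl[\sum_{t<T}\tilde s_t^2\eta_t(K^2+D_t^2)\prod_{t<j<T}(1+\rho_j)\Bigr].
\]
\end{corollary}

Since $D_t\le(M+\alpha\cm)(T-t)$, this implies \eqref{eq:old}. Under a hard budget, it removes the factor $(T-t)^2$.

\subsection{Upper Bound}\label{sec:upper}
The main improvement comes from keeping the norms outside the sums. A feature gains exposure only by running a comparable risk of being acquired, and once acquired it gains no more. The next proposition quantifies this for weights that may depend on the past. Let $\mathcal H_t$ be generated by the instance and the hard actions before step $t$. Put $\bar\eta_t=\sum_b\pi_{t,b}(1-\pi_{t,b})\le1$, which is the conditional mean of $\eta_t^F$ for $t<T$.

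\begin{proposition}[Exposure inequalities]\label{prop:exposure}
Let $0<v_0\le v_1\le\cdots\le v_{n-1}$ be bounded, with $v_t$ being $\mathcal H_t$-measurable. For every policy and every $\vartheta\ge0$,
\[
\E\Bigl\|\sum_{t<n}v_th_t\Bigr\|^2\le10\sum_{t<n}\E[\bar\eta_tv_t^2],\qquad
\E\Bigl\|\sum_{t<n}v_th_t\Bigr\|_\infty\le4\vartheta\,\E v_{n-1}+4e^{-\vartheta}\sum_{t<n}\E[\bar\eta_tv_t].
\]
\end{proposition}

These estimates are relatives of the classical convexity inequalities between an increasing process and its compensator \citep{bdg,garsia}. We prove them directly. They turn \eqref{eq:S} into a linear recursion for $\E u_t^2$. To state its solution, define
\begin{equation}\label{eq:rate}
\gamma(s)=s+\frac s\tau e^{-\tau/s},\qquad
\mathcal V(s)=\frac{L^2}{N}\Bigl(K^2k+\frac{K^2\log(1+k)+D^2}{\tau}\Bigr)\bigl(1+\gamma(s)\bigr)^{k-1},
\end{equation}
with $\gamma(0)=0$. The function $\gamma$ is increasing.

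\begin{theorem}[Upper bound]\label{thm:upper}
Under \eqref{eq:ass}, for every $d\ge k\ge1$, every budget, every $\alpha\ge0$, and every $0<\tau\le1$,
\[
\Var(\widehat g)\le1920\,\mathcal V(640\lambda^2).
\]
If, in addition, $\tau\le1/2$ and $\bar\eta_t\le\eta$ on all feasible rollouts, then
\begin{equation}\label{eq:eta}
\Var(\widehat g)\le\frac{1920L^2}{N}\Bigl(K^2\eta k+\frac{K^2\log(1+\eta k)+D^2}{\tau}\Bigr)\bigl(1+\eta\,\gamma(640\lambda^2)\bigr)^{k-1}.
\end{equation}
\end{theorem}

Theorem~\ref{thm:upper} improves each part of \eqref{eq:old}. \emph{(i) Horizon.} Under a hard budget, the coefficient of $1/\tau$ in the prefactor falls from $k^4$ to $\log(1+k)$. \emph{(ii) Sensitivity.} The growth rate has no term linear in $\lambda$. \emph{(iii) Temperature.} The term $\lambda^2/\tau$ is exponentially suppressed until $\tau$ falls to the order of $\lambda^2$. The constants are absolute, so they depend neither on $d$ nor on the distance of $\tau$ from one.

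\subsection{Matching Lower Bound}\label{sec:lower}
Every term in \eqref{eq:rate} is necessary.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c_*>0$ with the following property. For all $k\ge1$, $0<\tau\le1$, $\lambda,\alpha\ge0$, and $L,K,M,\cm>0$, there is an AFA problem with $d=2k$ features and a smooth policy and predictor satisfying \eqref{eq:ass} for which
\[
\Var(\widehat g)\ge c_*\,\mathcal V(\lambda^2/4800).
\]
It has a single data point, a scalar parameter $\theta$, equal feature costs, and $\Lambda_t\le\lambda/\sqrt2$.
\end{theorem}

The last condition shows that the bounds remain tight when sensitivity is measured by $\Lambda_t$. The following example describes informally where the two terms of $\gamma$ come from.

\begin{example}[Two ways to amplify]
Suppose each step chooses between two new features. It copies the current perturbation to a new coordinate with mean gain of order $\lambda$. The copy is orthogonal to the original, so the squared length grows by a factor $1+\Omega(\lambda^2)$. Suppose instead that one feature competes against a succession of new rivals and loses $n\le1/\tau$ times. Its coordinate collects noise with mean-square gain of order $n\lambda^2/\tau$. This exceeds one when $n$ is a large multiple of $\tau/\lambda^2$, and such a losing streak has probability $2^{-n}=e^{-\Theta(\tau/\lambda^2)}$. The longest streak in $k$ steps has length of order $\log k$, which also explains the logarithm in the prefactor.
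\end{example}

\subsection{The Stability Threshold}\label{sec:threshold}
Let $V^*(\lambda)$ be the supremum of $\Var(\widehat g)$ over all problems satisfying \eqref{eq:ass}, with the other parameters of Theorem~\ref{thm:lower} held fixed. The ratio $V^*(\lambda)/V^*(0)$ measures the amplification due to policy feedback.

\begin{corollary}[Stability threshold]\label{cor:threshold}
Let $\Xi=\lambda^2\bigl(k+\log(1+k)/\tau\bigr)$. If $\Xi\le1/640$, then $V^*(\lambda)/V^*(0)$ is at most an absolute constant. Along any sequence of parameters with $k\ge2$ and $\Xi\to\infty$, the ratio tends to infinity.
\end{corollary}

The threshold is thus $\lambda^2\asymp\min\{1/k,\tau/\log k\}$. For ambiguous policies, keeping the exponent in \eqref{eq:old} bounded requires $\lambda^2\lesssim\min\{1/k^2,\tau/k\}$. Table~\ref{tab:rates} compares the bounds in several regimes. In its last row, the order $\tau^{-k}$ can also be read off from an intermediate step in the proof of \eqref{eq:old}, so the new part there is the lower bound.

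\begin{table}[t]
\centering
\caption{Hard-budget variance for $L=K=N=1$. The earlier bound is evaluated at $T=k$, $\eta_t\asymp1$, and $\Lambda_t\asymp\lambda$. The middle two rows concern $k\to\infty$.}
\label{tab:rates}
\begin{tabular}{lll}
\toprule
Regime & Earlier bound \eqref{eq:old} & Worst-case variance\\
\midrule
$\lambda=0$, $\tau\le1/2$ & $\Theta(k^4/\tau)$ & $\Theta(k+\log(1+k)/\tau)$\\
$\lambda=k^{-1/2}$, $\tau=1/2$ & $\exp(\Theta(\sqrt k))$ & $\Theta(k)$\\
$\lambda=k^{-1/2}$, $\tau=640\log(1+k)/k$ & $\exp(\Theta(k/\log k))$ & $\Theta(k)$\\
$k\ge2$ and $\lambda>0$ fixed, $\tau\to0$ & $\exp(\Theta(1/\tau))$ & $\Theta(\tau^{-k})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
We determined the worst-case variance of the NM-PPG estimator. The analysis gives \emph{(i)} a trajectory-level bound that implies the earlier one, \emph{(ii)} matching upper and lower bounds for hard and soft budgets, and \emph{(iii)} the threshold for amplification by policy feedback. The bounds match up to absolute constants, one of which multiplies $\lambda^2$ inside the growth factor, and we have not optimized these constants. The lower bound concerns the worst case allowed by \eqref{eq:ass}, and a trained network may behave better. Our results are theoretical and do not address the bias of the ST gradient.

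\appendix
\section{Proofs}\label{app:proofs}
Write $\nabla$ for the total ST derivative in $\theta$ and $\sigma$ for the logistic function. Let $\Delta_t$ be the matrix whose rows are the gradients $\Delta_{t,b}=\nabla\tilde m_{t,b}$, and let $U_{t,b}=\nabla z_{t,b}$. The chain rule gives $\Delta_0=0$ and
\begin{align}
U_{t,b}&=\partial_\theta z_{t,b}+\Delta_t^\top\partial_mz_{t,b},
&\nabla\tilde r_{t,b}&=\frac{\tilde r_{t,b}}\tau\sum_{b'\in\mathcal F_t\setminus\{b\}}\tilde r_{t,b'}(U_{t,b}-U_{t,b'}),\label{eq:U}\\
\Delta_{t+1,b}&=(1-\tilde r_{t,b})\Delta_{t,b}+(1-\tilde m_{t,b})\nabla\tilde r_{t,b},
&\nabla q_t&=\frac{q_t(1-q_t)}\tau\sum_{b\in\mathcal F_t}\tilde r_{t,b}(U_{t,d+1}-U_{t,b}).\label{eq:Delta}
\end{align}
Let $\bar G_{t+1}\in[0,M+\alpha\cm(T-t-1)]$ be the return from step $t+1$ onward, with survival reset to one. Then $\partial\bar G/\partial q_t=\tilde s_tA_t$, where $A_t=\ell_t-\alpha c(a_t)-\bar G_{t+1}$. If $\alpha>0$, then $|A_t|\le D_t$. If $\alpha=0$, then $\nabla q_t=0$. The gradient is
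\begin{equation}\label{eq:g}
g=\underbrace{\sum_{t\le T}w_t\Delta_t^\top\partial_m\ell_t}_{g_{\rm loss}}
+\underbrace{\alpha\sum_{t<T}\tilde s_{t+1}\sum_bc(b)\nabla\tilde r_{t,b}}_{g_{\rm cost}}
+\underbrace{\sum_{t<T}\tilde s_tA_t\nabla q_t}_{g_{\rm stop}}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:path}}
We first bound local moments under a survival-weighted law, then the mask derivative, and finally the three terms of \eqref{eq:g}.

\paragraph{1. Survival-weighted local moments.}
Following \citet{aronsson}, condition on $\cP$. This fixes $T$, all logits, and all partial derivatives of the logits and losses. The event that a given hard path occurs is an intersection of events that each involve one $\varepsilon_t$. Hence the $\varepsilon_t$ remain independent.

Let $\mathbb Q$ be the product law obtained by reweighting the conditional law of each $\varepsilon_t$ by $(1-q_t)/\E[1-q_t\mid\cP]$. Suppose that, given $\cP$, $X\ge0$ depends only on $\varepsilon_0,\dots,\varepsilon_{n-1}$ and $F\ge0$ only on $\varepsilon_n$, with $F=1$ if $n=T$. Independence gives
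\begin{equation}\label{eq:tilt}
\E[\tilde s_nFX\mid\cP]=\E[\tilde s_nF\mid\cP]\;\E_{\mathbb Q}X.
\end{equation}
We claim that
\begin{equation}\label{eq:local}
\E_{\mathbb Q}[\tilde r_{t,b}(1-\tilde r_{t,b})]\le\beta\tau h_{t,b}\qquad\text{for all }b\in[d].
\end{equation}
The unweighted estimate is due to \citet{aronsson}. Like them, we use the exponential-race form of Gumbel sampling \citep{astar}.

Drop the index $t$, write $a=a_t$, and set $E_b=e^{-z_b-\varepsilon_b}\sum_{b'\in\mathcal F}e^{z_{b'}}$. Before the winner is revealed, these are independent exponential variables, with rate $\pi_b$ for a feature and rate $p/(1-p)$ for stopping. Given $\cP$, the variables $E_a$, $E_b-E_a$ for $b\in\mathcal F\setminus\{a\}$, and $E_{d+1}$ are independent exponentials with rates $1$, $\pi_b$, and $p/(1-p)$. For a feature $b\ne a$, therefore,
\begin{equation}\label{eq:race}
\E\bigl[(E_a/E_b)^{1/\tau}\mid\cP,E_a,E_{d+1}\bigr]\le\pi_b\int_0^\infty(1+s/E_a)^{-1/\tau}\,ds\le\beta\tau\pi_bE_a.
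\end{equation}
Let $\chi=E_a^{-1/\tau}/(E_a^{-1/\tau}+E_{d+1}^{-1/\tau})$, with $\chi=1$ if $\alpha=0$. From the definitions,
\begin{equation}\label{eq:chi}
\chi\le1-q,\qquad(1-q)\tilde r_b\le\chi\,(E_a/E_b)^{1/\tau}\quad\text{for }b\in\mathcal F.
\end{equation}
Since $\chi$ is nonincreasing in $E_a$, and $E_a$ has mean one, Chebyshev's association inequality gives $\E[\chi E_a\mid\cP]\le\E[\chi\mid\cP]$. For $b\ne a$, it follows that
\[
\E[(1-q)\tilde r_b\mid\cP]\le\beta\tau\pi_b\,\E[\chi E_a\mid\cP]\le\beta\tau\pi_b\,\E[1-q\mid\cP].
\]
Thus $\E_{\mathbb Q}\tilde r_b\le\beta\tau\pi_b$. Summing over $b\ne a$ gives $\E_{\mathbb Q}[1-\tilde r_a]\le\beta\tau(1-\pi_a)$, which proves \eqref{eq:local}.

For $\omega\in\mathbb R^d$, define $\varphi_t(\omega)=\tau^{-1}\sum_b|\omega_b|\tilde r_{t,b}(1-\tilde r_{t,b})$. By \eqref{eq:local}, Cauchy--Schwarz, and $\sum_b\tilde r_{t,b}(1-\tilde r_{t,b})\le1$,
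\begin{equation}\label{eq:phi}
\E_{\mathbb Q}\varphi_t(\omega)\le\beta\sum_b|\omega_b|h_{t,b},\qquad
\E_{\mathbb Q}\varphi_t(\omega)^2\le\frac\beta\tau\sum_b\omega_b^2h_{t,b}.
\end{equation}

\paragraph{2. The mask derivative.}
With $\cP$ still fixed, we show by induction on $n\le T$ that
\begin{equation}\label{eq:claim}
\E_{\mathbb Q}\|\Delta_n^\top\omega\|^2\le S_n^2\|\omega\|^2\qquad\text{for every }\omega\in\mathbb R^d.
\end{equation}
This holds for $n=0$. Whenever it holds at an index $t<T$, \eqref{eq:U} and Minkowski's inequality give
\begin{equation}\label{eq:Ubound}
\E_{\mathbb Q}\|U_{t,b}-U_{t,b'}\|^2\le(L_t+\lambda_tS_t)^2=u_t^2\qquad\text{for }b,b'\in\mathcal A_t.
\end{equation}
Let $\mathcal G_t$ be generated by the present and \emph{future} noises $\varepsilon_t,\dots,\varepsilon_{T-1}$. Both $\Delta_t$ and $U_t$ are independent of $\mathcal G_t$, whereas $\tilde r_t$ is $\mathcal G_t$-measurable. Another application of Minkowski's inequality to \eqref{eq:U} gives
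\begin{equation}\label{eq:rbound}
\E_{\mathbb Q}\Bigl[\Bigl(\sum_b|\omega_b|\,\|\nabla\tilde r_{t,b}\|\Bigr)^2\Bigm|\mathcal G_t\Bigr]\le u_t^2\varphi_t(\omega)^2.
\end{equation}

Assume \eqref{eq:claim} at all indices below $n$, and let $\|\omega\|=1$. For $t\le n$, define
\[
\omega^{(t)}_b=\omega_b\prod_{t\le j<n}(1-\tilde r_{j,b}),\qquad Y_t=\Delta_t^\top\omega^{(t)}.
\]
Then $Y_0=0$ and $Y_n=\Delta_n^\top\omega$. By \eqref{eq:Delta},
\begin{equation}\label{eq:incr}
Y_{t+1}-Y_t=\sum_b\omega_b^{(t+1)}(1-\tilde m_{t,b})\nabla\tilde r_{t,b}.
\end{equation}
The coefficient of $\nabla\tilde r_{t,b}$ has absolute value at most $|\omega_b|$. Hence \eqref{eq:rbound} gives $\E_{\mathbb Q}[\|Y_{t+1}-Y_t\|^2\mid\mathcal G_t]\le u_t^2\varphi_t(\omega)^2$. The vector $\omega^{(t)}$ is $\mathcal G_t$-measurable and has norm at most one, so the induction hypothesis gives $\E_{\mathbb Q}[\|Y_t\|^2\mid\mathcal G_t]\le S_t^2$. Expand $\|Y_{t+1}\|^2$ and apply Cauchy--Schwarz to the cross term conditionally on $\mathcal G_t$. This yields
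\[
\E_{\mathbb Q}\|Y_{t+1}\|^2-\E_{\mathbb Q}\|Y_t\|^2\le u_t^2\,\E_{\mathbb Q}\varphi_t(\omega)^2+2S_tu_t\,\E_{\mathbb Q}\varphi_t(\omega).
\]
Summing over $t<n$ and using \eqref{eq:phi},
\[
\E_{\mathbb Q}\|Y_n\|^2\le\frac\beta\tau\sum_b\omega_b^2\sum_{t<n}u_t^2h_{t,b}+2\beta\sum_b|\omega_b|\sum_{t<n}S_tu_th_{t,b}\le S_n^2.
\]
This completes the induction.

\paragraph{3. The three gradient terms.}
Jensen's inequality gives $\|g_{\rm loss}\|^2\le\sum_tw_t\|\Delta_t^\top\partial_m\ell_t\|^2$. By \eqref{eq:tilt} and \eqref{eq:claim},
\[
\E[\|g_{\rm loss}\|^2\mid\cP]\le K^2\sum_{t\le T}\E[w_t\mid\cP]\,S_t^2.
\]
Since $\sum_b\nabla\tilde r_{t,b}=0$, we may replace $c(b)$ in $g_{\rm cost}$ by $c(b)-\cm/2$, which has absolute value at most $\cm/2$. Apply Cauchy--Schwarz over $t$, use $\tilde s_{t+1}^2\le\tilde s_{t+1}$, and then use \eqref{eq:tilt}, \eqref{eq:rbound}, and \eqref{eq:phi}:
\[
\E[\|g_{\rm cost}\|^2\mid\cP]\le\alpha^2T\sum_{t<T}\E[\tilde s_{t+1}\mid\cP]\,u_t^2\,\frac{\beta\cm^2\|h_t\|_1}{4\tau}
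\le\frac{\beta\alpha^2\cm^2T}{\tau}\sum_{t<T}\E[\tilde s_t\mid\cP]\,u_t^2\eta_t^F.
\]
Finally, the weights $w_t\tilde r_{t,b}$ for $t<T$ and $b\in\mathcal F_t$ sum to at most one. Jensen's inequality and \eqref{eq:Delta} give
\[
\|g_{\rm stop}\|^2\le\frac1{\tau^2}\sum_{t<T}D_t^2\,\tilde s_tq_t(1-q_t)\sum_b\tilde r_{t,b}\|U_{t,d+1}-U_{t,b}\|^2.
\]
By \eqref{eq:tilt} and \eqref{eq:Ubound}, the conditional mean of the right side is at most $\tau^{-2}\sum_tD_t^2u_t^2\,\E[\tilde s_tq_t(1-q_t)\mid\cP]$. Now use $\|g\|^2\le3(\|g_{\rm loss}\|^2+\|g_{\rm cost}\|^2+\|g_{\rm stop}\|^2)$ and average over $\cP$. \qed

\subsection{Proof of Corollary~\ref{cor:old}}
We first rederive the stopping estimate of \citet{aronsson},
\begin{equation}\label{eq:stopamb}
\E[q_t(1-q_t)\mid\cP]\le2\beta\tau\eta_t.
\end{equation}
Assume $\alpha>0$ and drop the index $t$. By \eqref{eq:chi}, $q\le1-\chi$ and $1-q\le\chi+1-\tilde r_a$. Thus $q(1-q)\le\chi(1-\chi)+1-\tilde r_a$. By \eqref{eq:race}, $\E[1-\tilde r_a\mid\cP]\le\beta\tau\eta^F$. The variable $Z=\log(E_{d+1}/E_a)$ is logistic with location $\log((1-p)/p)$, so its density at $s$ is at most $p(1-p)e^{|s|}$. Since $\chi(1-\chi)=\sigma'(Z/\tau)\le e^{-|Z|/\tau}$, integration gives $\E[\chi(1-\chi)\mid\cP]\le2\beta\tau p(1-p)$. This proves \eqref{eq:stopamb}.

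As in the proof of \eqref{eq:old}, give each step its own copy of $\theta$. Let $g_t$ be the ST gradient of the restarted return $\bar G_t$ in the copy used at step $t$. Then $g=\sum_{t<T}\tilde s_tg_t$, so $\|g\|^2\le k\sum_{t<T}\tilde s_t^2\|g_t\|^2$.

Condition on the instance and on $\varepsilon_0,\dots,\varepsilon_{t-1}$, which fixes $\tilde s_t$ and the event $t<T$. The proof of Theorem~\ref{thm:path} allows any fixed initial relaxed mask in $[0,1]^d$. It therefore applies to $g_t$ on the remaining $T-t$ steps, with $S_t=0$, $L_t=L$, $L_j=0$ for $j>t$, and $\lambda_j=\sqrt2\Lambda_j$. For $j>t$, the triangle inequality in \eqref{eq:S} gives
\[
S_{j+1}^2\le S_j^2+\frac\beta\tau\eta_ju_j^2+2\sqrt2\beta\eta_jS_ju_j\le(1+\rho_j)S_j^2.
\]
Put $W_{t+1}=\beta L^2\eta_t/\tau$ and $W_{j+1}=(1+\rho_j)W_j$. For $j>t$, we get $S_j^2\le W_j\le W_T$ and, if $j<T$, also $\beta\eta_ju_j^2/\tau\le W_{j+1}-W_j$. Hence $\sum_{t\le j<T}\beta\eta_ju_j^2/\tau\le W_T$. By \eqref{eq:path} and \eqref{eq:stopamb}, the conditional mean of $\|g_t\|^2$ is at most that of
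\[
3\bigl(K^2+\alpha^2\cm^2(T-t)+2D_t^2\bigr)W_T\le9(K^2+D_t^2)W_T.
\]
Multiply by $k\tilde s_t^2/N$, sum over $t$, and take expectations. \qed

\subsection{Proof of Proposition~\ref{prop:exposure}}
Fix a feature $b$ and write $H_t=\sum_{j<t}v_jh_{j,b}$. We use potentials $(2-m_{t,b})\psi(H_t)$, whose coefficient drops from two to one when $b$ is acquired. Set $m_t=m_T$ for $t>T$, and abbreviate $\pi=\pi_{t,b}$, $v=v_t$, and $H=H_t$. If $\pi=0$, the potential does not change. Otherwise $b$ is unacquired, and the expected change given $\mathcal H_t$ is
\begin{equation}\label{eq:drift}
\pi\,\psi\bigl(H+v(1-\pi)\bigr)+2(1-\pi)\,\psi(H+v\pi)-2\psi(H).
\end{equation}

For $\psi(H)=H^2$, this equals
\[
-\pi H^2+6Hv\pi(1-\pi)+v^2\pi(1-\pi)(1+\pi)\le v^2\pi(1-\pi)\bigl(9(1-\pi)+1+\pi\bigr)\le10v^2\pi(1-\pi),
\]
where we maximized over $H$. Summing over $t<n$ and over $b$ proves the first inequality.

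For the second, take $\psi_v(H)=v(e^{H/(4v)}-1)$ and put $\zeta=e^{H/(4v)}\ge1$. Since $e^{s/4}\le1+s/3$ on $[0,1]$, the expression \eqref{eq:drift} with $\psi=\psi_v$ is at most
\[
v\bigl(-\pi(\zeta-1)+\zeta\pi(1-\pi)\bigr)=v(\pi-\zeta\pi^2)\le v\pi(1-\pi).
\]
The power series of $\psi_v(H)$ shows that it is nonincreasing in $v$. Replacing $v_{t-1}$ by $v_t$ before step $t$ therefore cannot increase the potential. Writing $H_{n,b}$ for the final value of $H$ for feature $b$, we obtain
\[
\E\sum_b\psi_{v_{n-1}}(H_{n,b})\le\sum_{t<n}\E[\bar\eta_tv_t].
\]
For $s,\vartheta\ge0$, we have $s-\vartheta\le e^{s-\vartheta}-1\le e^{-\vartheta}(e^s-1)$. Taking $s=H_{n,b}/(4v_{n-1})$ gives
\[
\max_bH_{n,b}\le4\vartheta v_{n-1}+4e^{-\vartheta}\sum_b\psi_{v_{n-1}}(H_{n,b}).
\]
Taking expectations finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
If $L=0$, then $g=0$, so assume $L>0$. Parts 1 and 2 prove \eqref{eq:eta}. Its case $\eta=1$ is the first assertion for $\tau\le1/2$. Part 3 covers the remaining temperatures.

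\paragraph{1. A linear recursion.}
Apply Theorem~\ref{thm:path} with $\beta=2$, $L_t=L$, and $\lambda_t=\lambda$, and continue \eqref{eq:S} up to $n=k$. The sequences $S_t$ and $u_t$ are bounded, nondecreasing, and $\mathcal H_t$-measurable. Monotonicity gives
\[
4\Bigl\|\sum_{t<n}S_tu_th_t\Bigr\|\le4S_n\Bigl\|\sum_{t<n}u_th_t\Bigr\|\le\frac{S_n^2}2+8\Bigl\|\sum_{t<n}u_th_t\Bigr\|^2,
\]
and hence
\[
S_n^2\le\frac4\tau\Bigl\|\sum_{t<n}u_t^2h_t\Bigr\|_\infty+16\Bigl\|\sum_{t<n}u_th_t\Bigr\|^2.
\]
Let $\mu_t=\E u_t^2$. Apply Proposition~\ref{prop:exposure} with $v_t=u_t^2$ to the first term and with $v_t=u_t$ to the second. For every $\vartheta\ge0$ and $n\ge1$,
\begin{equation}\label{eq:rec}
\E S_n^2\le\frac{16\vartheta}\tau\mu_{n-1}+\Bigl(160+\frac{16e^{-\vartheta}}\tau\Bigr)\eta\sum_{t<n}\mu_t.
\end{equation}
Also $\mu_{n-1}\le\mu_n\le2L^2+2\lambda^2\E S_n^2$. If $\lambda>0$, choose $\vartheta=\tau/(64\lambda^2)$. The first term of \eqref{eq:rec} then contributes at most $\mu_n/2$ to this bound on $\mu_n$. Absorbing it gives
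\[
\mu_n\le4L^2+\Bigl(640\lambda^2+\frac{64\lambda^2}\tau e^{-\tau/(64\lambda^2)}\Bigr)\eta\sum_{t<n}\mu_t
\le4L^2+\eta\,\gamma(640\lambda^2)\sum_{t<n}\mu_t.
\]
Since $\mu_0=L^2$, induction yields
\begin{equation}\label{eq:mu}
\mu_n\le4L^2\bigl(1+\eta\,\gamma(640\lambda^2)\bigr)^n.
\end{equation}
This is also true if $\lambda=0$. Now use \eqref{eq:rec} again, with $n=k$ and $\vartheta=\log(1+\eta k)$. Since $\sum_{t<k}\mu_t\le k\mu_{k-1}$ and $\eta k/(1+\eta k)\le\log(1+\eta k)$,
\begin{equation}\label{eq:Sk}
\E S_k^2\le\Bigl(160\eta k+\frac{32\log(1+\eta k)}\tau\Bigr)\mu_{k-1}.
\end{equation}

\paragraph{2. Costs and stopping.}
Consider the three terms inside the expectation in \eqref{eq:path}. The loss term has mean at most $K^2\E S_k^2$, and the cost term has mean at most $2D^2\mu_{k-1}/\tau$.

For the stopping term, fix the instance and all noise except $s=\varepsilon_{t,d+1}$. This fixes the hard path, $u_t$, and $\tilde s_t$. As a function of $s$, the stopping mass satisfies $q_t'(s)=q_t(1-q_t)/\tau$. The Gumbel density $f$ satisfies $-f'(s)=(1-e^{-s})f(s)\le f(s)$. Integration by parts gives
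\[
\int q_t(1-q_t)f\,ds=-\tau\int q_tf'\,ds\le\tau\int q_tf\,ds.
\]
The stopping term therefore has mean at most $(D^2/\tau)\,\E\sum_{t<T}w_tu_t^2\le D^2\mu_{k-1}/\tau$. Altogether,
\[
\E\|g\|^2\le3K^2\E S_k^2+9D^2\mu_{k-1}/\tau.
\]
Substituting \eqref{eq:mu} and \eqref{eq:Sk} proves \eqref{eq:eta}.

\paragraph{3. Temperatures above one half.}
For $1/2<\tau\le1$, a pointwise bound suffices. Put $\hat u_t=L+\lambda\|\Delta_t\|$. By \eqref{eq:U}, $\|U_{t,b}-U_{t,b'}\|\le\hat u_t$ and $\|\nabla\tilde r_{t,b}\|\le2\hat u_t\tilde r_{t,b}$. Consider the nonnegative matrix
\[
O_{t,b}=(1-\tilde m_{t,b})\tilde r_{t,b}=\tilde m_{t+1,b}-\tilde m_{t,b}.
\]
All its row and column sums are at most one, so $\|O\|\le1$. For a unit vector $\omega$, the identity \eqref{eq:incr} gives
\[
\|\Delta_n^\top\omega\|\le2\sum_{t<n}\sum_b\hat u_tO_{t,b}|\omega_b|\le2\Bigl(\sum_{t<n}\hat u_t^2\Bigr)^{1/2}.
\]
Thus $\hat u_n^2\le2L^2+8\lambda^2\sum_{t<n}\hat u_t^2$. By induction, $\hat u_t^2\le\hat u^2:=2L^2(1+8\lambda^2)^{k-1}$ for all $t<T$. Equation~\eqref{eq:g} now gives $\|g_{\rm loss}\|\le2K\sqrt k\,\hat u$, $\|g_{\rm cost}\|\le2D\hat u$, and $\|g_{\rm stop}\|\le2D\hat u$. Hence
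\[
\|g\|^2\le48L^2(K^2k+D^2)(1+8\lambda^2)^{k-1},
\]
which implies the assertion. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We describe building blocks, use them to amplify and to generate a perturbation, and then assemble two problems. Below, $X\gtrsim Y$ means that $X$ is at least a positive absolute constant times $Y$.

\paragraph{1. Building blocks.}
Take one data point, a scalar parameter evaluated at $\theta=0$, costs $c(b)=\cm$, and a budget that does not bind. Then $T=k$, $g_{\rm cost}=0$, and $\Delta_t\in\mathbb R^d$.

The estimator depends on the logits and the loss only through their values and first derivatives at the finitely many points $(0,m)$ with $m$ binary. These can be prescribed freely, using affine functions multiplied by smooth bump functions with small disjoint supports. We give the loss the value $3M/4$ at masks with $k$ features and $M/4$ at all other masks. With small enough supports, the interpolated loss stays in $(0,M)$. It is then the cross-entropy of the predictor that assigns probability $e^{-\ell}$ to the true label. Every derivative not specified below is zero.

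Each step is of one of two types. In an \emph{idle step}, one new feature has logit $0$. In a \emph{duel}, two actions $b,b'$ have logit $0$. All other actions have logit $-R$. At masks that this scheme does not reach, all logits are zero. A step introduces at most two new features, so $2k$ features suffice.

We compute in the limit $R\to\infty$. For almost every noise sequence, the hard path is eventually constant in $R$ and the relaxed actions converge. By \eqref{eq:U}--\eqref{eq:g}, $g$ converges and is bounded uniformly in $R$. Its variance therefore converges, and some finite $R$ attains half of the limiting variance. In the limit, a step changes only the coordinates of $\Delta_t$ whose features have logit $0$.

A duel uses a \emph{probe} $(\omega_0,\omega)\in\mathbb R\times\mathbb R^d$, which is a function of the current mask and satisfies $\omega_0^2+\|\omega\|^2\le1$. We prescribe
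\[
(\partial_\theta z_b,\partial_mz_b)=-(\partial_\theta z_{b'},\partial_mz_{b'})=\tfrac12(L\omega_0,\lambda\omega).
\]
This satisfies \eqref{eq:ass} and gives $\Lambda_t\le\lambda/\sqrt2$. Call $I=L\omega_0+\lambda\omega^\top\Delta_t$ the \emph{input} of the duel. The variable $Z=\varepsilon_b-\varepsilon_{b'}$ is standard logistic. Action $b$ has relaxed mass $\sigma(Z/\tau)$, whose ST derivative is $\xi I$ with $\xi=\sigma'(Z/\tau)/\tau$. Note that $\xi$ is independent of the sign of $Z$. Since $\sigma'(\tau s)\ge\sigma'(s)$ for $\tau\le1$,
\begin{equation}\label{eq:xi}
\E\xi=\int\sigma'(s)\sigma'(\tau s)\,ds\ge\frac16,\qquad
\E\xi^2=\frac1\tau\int\sigma'(s)^2\sigma'(\tau s)\,ds\ge\frac1{30\tau},\qquad
\Var(\xi)\gtrsim\frac1\tau.
\end{equation}
The last bound holds because $\tau\Var(\xi)$ is continuous and positive on $(0,1]$ and tends to $1/24$ as $\tau\to0$.

A \emph{block} is a fixed number of consecutive steps that use their own features. All duels in a block share one probe, supported on features of earlier blocks, so they share one input $I$. A block has a \emph{readout} $\nu\in\mathbb R^d$ with $\|\nu\|\le1$. The readout is supported on the block's features and is determined by which of them were acquired. From the end of the block onward, $\nu^\top\Delta_t=IY$, where the \emph{gain} $Y$ depends only on the noise within the block. Because the mask records the step number and the outcomes of all completed blocks, every rule below is a function of the mask.

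A \emph{waiting block} of length $n$ lets one feature $b$ duel against a new rival at each step. If $b$ is acquired, the remaining steps are idle. The block \emph{succeeds} if $b$ is never acquired, which has probability $2^{-n}$. Its readout is $e_b$ on success and $0$ otherwise. Given success, the variables $Z_1,\dots,Z_n$ are independent logistics conditioned to be negative. With $r_i=\sigma(Z_i/\tau)$, we have $\tilde m_b=1-\prod_i(1-r_i)$, so
\[
Y=\sum_{i=1}^n\xi_i\prod_{j\ne i}(1-r_j).
\]
The density of $|Z_i|$ is at most $1/2$, so $\E[r_i\mid\text{success}]\le\frac12\int_0^\infty\sigma(-s/\tau)\,ds=\frac\tau2\log2$. All terms of $Y$ are nonnegative. Keeping only the diagonal terms of $Y^2$ and using $(1-r)^2\ge1-2r$ gives
\begin{equation}\label{eq:wait}
\E[Y^2\mid\text{success}]\ge\frac n{30\tau}(1-\tau\log2)^{n-1}\ge\frac{n(1-\log2)}{30\tau}\ge\frac n{100\tau}
\qquad\text{if }n\le1+1/\tau.
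\end{equation}

\paragraph{2. Amplifying a perturbation.}
After a block, we may replace its probe by $(\omega_0\cos\phi,\ \omega\cos\phi+\nu\sin\phi)$, where the angle $\phi$ depends only on the outcome of that block. This is again a probe, because $\omega$ and $\nu$ have disjoint supports. The replacement multiplies the input by
\[
\cos\phi+\lambda Y\sin\phi,
\]
a factor independent of all earlier blocks. If $\omega_0=0$, it multiplies $\omega^\top\Delta_t$ by the same factor.

For $\lambda>0$, define
\[
\kappa=\lambda^2/\tau,\qquad n=\lceil200/\kappa\rceil,\qquad\delta=2^{-n}\kappa/400,\qquad\gamma_0=\max\{\lambda^2/36,\delta\}.
\]
Set $\gamma_0=0$ if $\lambda=0$. Since $2^{-n}\ge\frac12e^{-140/\kappa}$, we have $\gamma_0\ge(\lambda^2+\kappa e^{-140/\kappa})/1600$, and so
\begin{equation}\label{eq:gamma0}
\gamma_0/3\ge\gamma(\lambda^2/4800).
\end{equation}
We claim that for each $j\ge0$ there is a \emph{$j$-step amplifier}, meaning a sequence of blocks whose total factor $\Phi_j$ satisfies
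\begin{equation}\label{eq:amp}
\E\Phi_j^2\ge e^{-1}(1+\gamma_0)^j.
\end{equation}

If $\gamma_0=\lambda^2/36$, use $j$ single duels on new pairs $b,b'$, each with readout $e_b$ and $\phi=\arctan(\lambda/6)$. By \eqref{eq:xi}, each factor has mean at least $\cos\phi+(\lambda/6)\sin\phi=\sqrt{1+\gamma_0}$. This gives \eqref{eq:amp}.

Otherwise $\delta>\lambda^2/36$, which implies $n\le2^n<1/\tau$. Use waiting blocks of length $n$, with $\phi=\pi/2$ on success and $\phi=0$ on failure. By \eqref{eq:wait} and $n\kappa\ge200$, each factor has second moment at least
\[
1-2^{-n}+2^{-n}\frac{n\kappa}{100}\ge1+2^{-n}\frac{n\kappa}{200}=1+2n\delta.
\]
If $n=1$, this proves \eqref{eq:amp}. If $n\ge2$, then $\kappa<200$ and $n\kappa<400$, so $n\delta<1$. Hence $(1+\delta)^n\le e^{n\delta}\le\min\{e,1+2n\delta\}$. Taking $\lfloor j/n\rfloor$ blocks followed by idle steps gives
\[
\E\Phi_j^2\ge(1+\delta)^{n\lfloor j/n\rfloor}\ge e^{-1}(1+\delta)^j.
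\]

\paragraph{3. Generating a perturbation.}
Let $\Psi(i)=i+\log(1+i)/\tau$. We claim that for each $i\ge1$ there is an $i$-step block whose gain satisfies
\begin{equation}\label{eq:source}
\Var(Y)\gtrsim\Psi(i).
\end{equation}

The first candidate consists of $i$ duels on disjoint pairs $b_l,b_l'$, with readout $\operatorname{sign}(Z_1)\,i^{-1/2}\sum_le_{b_l}$. The sign is determined by the winner of the first duel. The gain $Y=\operatorname{sign}(Z_1)\,i^{-1/2}\sum_l\xi_l$ has mean zero, and $\Var(Y)\ge i/36$ by \eqref{eq:xi}.

For the second candidate, let $n'=1+\lfloor\min\{\log_4i,1/\tau\}\rfloor$. Run $2^{n'-1}$ waiting blocks of length $n'$ with the same probe. They take $n'2^{n'-1}\le4^{n'-1}\le i$ steps, and any remaining steps are idle. Use the readout of the first successful waiting block, or $0$ if none succeeds. The probability of at least one success lies between $1-e^{-1/2}>1/3$ and $1/2$. By \eqref{eq:wait}, $\E Y^2\ge n'/(300\tau)$. By Cauchy--Schwarz, $(\E Y)^2\le\frac12\E Y^2$. Thus $\Var(Y)\ge n'/(600\tau)$.

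If $\log_4i\le1/\tau$, then $n'\ge\log_4(1+i)$, and the better of the two candidates satisfies \eqref{eq:source}. Otherwise $\log(1+i)/\tau\le\log(1+i)\log_4i\le i$, and the first candidate suffices.

\paragraph{4. Assembling the problems.}
Let $j=\lfloor k/2\rfloor$ if $\gamma_0<1$, and $j=k-1$ otherwise. Put $i=k-j\ge1$. Then
\begin{equation}\label{eq:split}
(i/k)^2(1+\gamma_0)^j\gtrsim(1+\gamma_0/3)^{k-1}.
\end{equation}
For $\gamma_0<1$, this follows from $i\ge k/2$, $j\ge(k-1)/2$, and $\sqrt{1+\gamma_0}\ge1+\gamma_0/3$. For $\gamma_0\ge1$, it follows from $1+\gamma_0\ge\frac32(1+\gamma_0/3)$ and $(3/2)^{k-1}\gtrsim k^2$.

\emph{The loss terms.} Run the $i$-step block of Part 3 with probe $(1,0)$, so that its input is $L$. Let $\nu$ be its readout. Then run the $j$-step amplifier from the probe $(0,\nu)$, and let $(0,\omega)$ be the final probe. At the terminal mask, prescribe $\partial_m\ell=K\omega$. The stopping action, if present, always has logit $-R$. In the limit, $g=KLY\Phi_j$ with $Y$ and $\Phi_j$ independent. For independent variables, $\Var(Y\Phi_j)\ge\Var(Y)\,\E\Phi_j^2$. Concavity gives $\Psi(i)\ge(i/k)\Psi(k)$. By \eqref{eq:amp}, \eqref{eq:source}, and \eqref{eq:split},
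\[
\Var(g)\gtrsim L^2K^2\,\Psi(k)\,(1+\gamma_0/3)^{k-1}.
\]

\emph{The stopping term.} Suppose $\alpha>0$, and let all loss derivatives vanish. Run the $j$-step amplifier from the probe $(1,0)$, so that the resulting input is $L\Phi_j$. Let step $j$ be a duel between stopping and a new feature, and let all later steps be idle. Only $g_{\rm stop}$ remains, and
\[
g=-(M/2+\alpha\cm i)\,L\,\xi\,\Phi_j,
\]
with $\xi$ independent of $\Phi_j$. Since $M/2+\alpha\cm i\ge Di/(2k)$, equations \eqref{eq:xi}, \eqref{eq:amp}, and \eqref{eq:split} give
\[
\Var(g)\gtrsim\frac{L^2D^2}\tau(1+\gamma_0/3)^{k-1}.
\]

If $\alpha=0$, take the first problem. Otherwise take the one with the larger variance. The theorem follows from \eqref{eq:gamma0} and $\Var(\widehat g)=\Var(g)/N$. \qed

\subsection{Proof of Corollary~\ref{cor:threshold}}
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the ratio $V^*(\lambda)/V^*(0)$ lies between absolute constant multiples of $(1+\gamma(\lambda^2/4800))^{k-1}$ and $(1+\gamma(640\lambda^2))^{k-1}$.

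If $\Xi\le1/640$ and $\lambda>0$, then $s=640\lambda^2$ satisfies $sk\le1$ and $\tau/s\ge\log(1+k)$. Thus $k\gamma(s)\le1+1/\log2<3$, which proves the first assertion. The case $\lambda=0$ is trivial.

For the second, let $s=\lambda^2/4800$ and $\Xi'=\Xi/9600$, and suppose $\Xi'\ge2$. Either $sk\ge\Xi'$ or $s/\tau\ge\Xi'/\log(1+k)$. In the first case, $k\gamma(s)\ge\Xi'$. In the second case, $e^{-\tau/s}\ge(1+k)^{-1/2}$, and the inequality $\log(1+k)\le k/\sqrt{1+k}$ again gives $k\gamma(s)\ge\Xi'$. For $k\ge2$, we conclude that $(1+\gamma(s))^{k-1}\ge1+\Xi'/2$, which tends to infinity with $\Xi$. \qed

\end{document}
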